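# Spurious Likelihood Maxima in Joint Mean and Covariance Models: A Characterization of the Modified Cholesky Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract** Oracle theorems for joint mean and covariance models typically assert that some local maximizer of a penalized likelihood selects the true model. In this paper, we determine for which covariance decompositions every local maximizer can be trusted. We consider correctly specified normal models and all analytic, unconstrained decompositions that are unit-free. This means that rescaling the measurements shifts their log-scale parameters and acts linearly on dimensionless dependence parameters. In this class, the expected log-likelihood has no spurious local maximum for any design if and only if the decomposition is the modified Cholesky decomposition for some ordering of the measurements. For every other member of the class, and for the matrix logarithm, there is a design on which a local maximizer selects an irrelevant covariate with probability tending to one. For the modified Cholesky model we also show, under sparsity, design and signal conditions, that the oracle estimator is with probability tending to one the only stationary point of the SCAD-penalized likelihood in a bounded parameter set. The number of covariates may far exceed the number of subjects.

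## 1 Introduction

In longitudinal studies, both the mean and the within-subject covariance matrix may depend on explanatory variables. A regression model for the covariance matrix has to respect positive definiteness. The usual remedy is to decompose the matrix into unconstrained dependence and scale parameters and to give each group its own linear model.

Many decompositions are available. Chiu et al. [5] used the matrix logarithm. Pourahmadi [14] used the modified Cholesky decomposition, whose parameters are autoregressive coefficients and innovation variances, and Zhang and Leng [20] used its moving average counterpart. Other proposals place a diagonal scale matrix on both sides of a dependence matrix. The latter is then described by a triangular factor [4], partial autocorrelations [6], hyperspherical angles [21] or the logarithm of the correlation matrix [1]. These choices have mostly been compared in terms of interpretation, orthogonality and dependence on the order of the measurements [15, 16].

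Kou and Pan [10] studied variable selection in the modified Cholesky model. Following Fan and Li [8], they proved that the penalized likelihood has a local maximizer with the oracle property when the number of coefficients is $o(n^{1/5})$. Xu et al. [18] considered the moving average model in fixed dimension. In high dimensions, Sharpnack and Kolar [17] proved the existence of good local solutions for independent heteroscedastic observations, and Kim and Zhang [9] developed a covariate-dependent Cholesky regression.

An existence theorem does not say that the maximizer found by an algorithm is the good one. The modified Cholesky and matrix logarithm log-likelihoods are not concave [3], and other normal covariance models are known to be multimodal in finite samples [7, 23]. One can avoid the difficulty by constraining the coefficients [3] or by replacing the likelihood [22]. For the unconstrained likelihood itself, the question is whether wrong local maxima disappear as the sample grows, and whether the answer depends on the decomposition.

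We show that this question singles out one decomposition. Among analytic unit-free decompositions, which include all those listed above except the matrix logarithm, only the modified Cholesky decomposition is free of spurious maxima in every correctly specified model. Neither a triangular factor nor an ordering of the measurements is assumed. Both are conclusions. The sufficiency part is elementary and rests on the form of the three estimating equations familiar from [14, 19]. The necessity part is the main contribution, and we know of no earlier result of this kind. We then turn sufficiency into a uniqueness theorem for high-dimensional variable selection, along the lines developed for other problems by Loh and Wainwright [11] and Mei et al. [13].

Section 2 defines the models and states the characterization. Section 3 treats variable selection with more coefficients than subjects. Section 4 gives explicit examples, and Sect. 5 discusses the scope of the results. Auxiliary calculations are in Appendix A and the proofs of the theorems are in Appendix B.

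## 2 Spurious Maxima and the Choice of Decomposition

### 2.1 Joint Mean and Covariance Models

Let $m\ge2$. A *decomposition* is a real-analytic diffeomorphism
$$\xi=(\eta,\zeta)\longmapsto\Sigma(\eta,\zeta)$$
from $\mathbb R^{m(m-1)/2}\times\mathbb R^m$ onto the positive definite $m\times m$ matrices. We call $\eta$ the dependence parameters and $\zeta$ the log-scale parameters. For a vector $v$, we write $e^{v}=\operatorname{diag}(e^{v_1},\dots,e^{v_m})$.

The responses $\mathbf y_i\sim\mathcal N(\mu_i,\Sigma(\eta_i,\zeta_i))$, $i=1,\dots,n$, are independent, and
$$\mu_i=X_i\beta,\qquad\eta_i=Z_i\gamma,\qquad\zeta_i=H_i\lambda.\tag{1}$$
The coefficient vector $\theta=(\beta^T,\gamma^T,\lambda^T)^T$ has dimension $s$ and true value $\theta_0$. The design has *full rank* if each of the three stacked design matrices has full column rank.

**Definition** A decomposition is *unit-free* if, for every invertible diagonal matrix $\Lambda$, there is a linear map $A_\Lambda$ such that
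$$\Lambda\Sigma(\eta,\zeta)\Lambda=\Sigma(A_\Lambda\eta,\ \zeta+\log|\Lambda|),\tag{2}$$
and $A_\Lambda$ is the identity when $\Lambda$ is a multiple of $I$. Here $\log|\Lambda|$ is the vector with entries $\log|\Lambda_{jj}|$.

Thus changing the unit or sign of a measurement preserves the linear form of the model, and a common change of unit does not affect the dependence parameters.

The modified Cholesky decomposition is
$$\Sigma^{-1}=T^Te^{-2\zeta}T,\tag{3}$$
where $T$ is unit lower triangular with entries $-\eta_{jk}$ below the diagonal. It is unit-free, since $A_\Lambda$ multiplies $\eta_{jk}$ by $\Lambda_{jj}/\Lambda_{kk}$. With (3), model (1) is that of [10], apart from a factor 2 in $\lambda$. We say that a decomposition is *of modified Cholesky type* if it becomes (3) after a reordering of the measurements, an invertible linear recoding of $\eta$ and a constant shift of $\zeta$.

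The moving average decomposition $\Sigma=Me^{2\zeta}M^T$, where $M$ is unit lower triangular with entries $\eta_{jk}$, is also unit-free. So are the decompositions $\Sigma=e^\zeta C(\eta)e^\zeta$ of [1, 4, 6, 21], with partial correlations or cosines of angles put on Fisher's $z$ scale. For these, $A_\Lambda$ only changes signs.

### 2.2 Penalized Maximum Likelihood

Let $\ell(\theta)$ be the log-likelihood of (1). The penalized likelihood is
$$Q(\theta)=\ell(\theta)-n\sum_{j=1}^sp_{\tau_j}(|\theta_j|),\tag{4}$$
where $\tau_j$ is one of three tuning parameters, according to the block containing $\theta_j$. We use the SCAD penalty [8], defined for a fixed $a>2$ by $p_\tau(0)=0$ and
$$p'_\tau(t)=\min\{\tau,\ (a\tau-t)_+/(a-1)\}.$$

The large sample behaviour of $Q$ is governed by $L(\theta)=E_{\theta_0}\ell(\theta)$. For a design of full rank, $\theta_0$ is the unique global maximizer of $L$. Any other local maximizer of $L$ is called a *spurious maximum*.

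### 2.3 A Characterization of the Modified Cholesky Decomposition

**Theorem 1** *For a unit-free decomposition with $m\ge2$, the following statements are equivalent.*

*(i) The decomposition is of modified Cholesky type.*

*(ii) For every design of full rank and every $\theta_0$, the only stationary point of $L$ in $\mathbb R^s$ is $\theta_0$.*

*(iii) For every design of full rank and every $\theta_0$, $L$ has no spurious maximum.*

The dependence of (3) on an ordering is often regarded as its main drawback [16]. By Theorem 1, a unit-free decomposition cannot remove this dependence without acquiring spurious maxima. These maxima survive both sampling and penalization.

**Theorem 2** *Let $m\ge2$. Consider a unit-free decomposition that is not of modified Cholesky type, or the matrix logarithm. There are a design of full rank, a true value $\theta_0$ with $\theta_{0j}=0$ for some $j$, and a compact set $\mathcal C\subset\{\theta:\theta_j>0\}$ with the following property. If the design is replicated and the tuning parameters tend to zero, then with probability tending to one $Q$ has a local maximizer in the interior of $\mathcal C$.*

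*For every fixed $r$, there is also such a design with $O(r)$ coefficients for which $Q$ has at least $2^r$ local maximizers with probability tending to one.*

The models in Theorem 2 are regular. They are correctly specified and identifiable, their dimension is fixed, their covariates are bounded and their Fisher information is positive definite. The usual conditions for the existence of an oracle local maximizer therefore do not exclude local maximizers that select the wrong model.

## 3 Variable Selection when the Number of Parameters Exceeds the Sample Size

In this section we use the decomposition (3), and subject $i$ may have $m_i$ measurements. Let $S$ be the support of $\theta_0$ and $s_1=|S|\ge1$. Both $s$ and $s_1$ may grow with $n$. Write $(\mu_i,\eta_i,\zeta_i)=U_i\theta$, and let $\bar{\mathscr I}$ be the Fisher information at $\theta_0$ divided by $n$.

Fix a constant $B>0$ and a sequence $B_n\ge1$. The parameter space is
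$$\Theta_n=\{\theta:\ \|\beta\|_1,\|\gamma\|_1,\|\lambda\|_1\le B_n,\ \ \max_i\|U_i\theta\|_\infty\le B\}.$$
Some restriction is needed, since the likelihood can be unbounded when the mean model interpolates the data. Put $\delta_n=\sqrt{(\log s)/n}$ and $\varepsilon_n=B_n\delta_n$. We require the following conditions.

(A1) The covariates are fixed and uniformly bounded, and the $m_i$ are uniformly bounded.

(A2) The true value satisfies $2\theta_0\in\Theta_n$.

(A3) For some constants $\kappa,C>0$ and all $v$,
$$n^{-1}\sum_i\|U_iv\|^2\ge\kappa\|v\|^2-C\delta_n\|v\|_1^2.$$

(A4) As $n\to\infty$, $\ s_1^3\varepsilon_n^2\to0$, $\ \min_j\tau_j/\varepsilon_n\to\infty$ and $\min_{j\in S}|\theta_{0j}|/\tau_j\to\infty$.

Condition (A3) is a restricted eigenvalue condition. It holds if the Gram matrix is entrywise within $C\delta_n$ of a matrix whose eigenvalues are at least $\kappa$. For bounded $B_n$, the growth condition in (A4) is $s_1^3\log s=o(n)$.

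Let $R=-\ell/n$. We call $\theta\in\Theta_n$ a *stationary point* of $Q$ if
$$\{\nabla R(\theta)+z\}^T(\theta'-\theta)\ge0\quad\text{for all }\theta'\in\Theta_n,\tag{5}$$
for some $z$ with $z_j=p'_{\tau_j}(|\theta_j|)\operatorname{sgn}(\theta_j)$ when $\theta_j\ne0$ and $|z_j|\le\tau_j$ otherwise. Every local maximizer of $Q$ on $\Theta_n$ satisfies (5), including those on the boundary.

**Theorem 3** *Assume that the model given by (1) and (3) is correct and that (A1)–(A4) hold. With probability tending to one, $Q$ has exactly one stationary point $\widehat\theta$ in $\Theta_n$. This point has support $S$ and is the maximum likelihood estimator over $\Theta_n$ in the submodel with support $S$. For any deterministic unit vectors $c_n\in\mathbb R^{s_1}$,*
$$\sqrt n\,c_n^T\bar{\mathscr I}_{SS}^{1/2}(\widehat\theta_S-\theta_{0S})\to\mathcal N(0,1)$$
*in distribution.*

On the event in Theorem 3, any algorithm that converges to a solution of (5) returns the oracle estimator, whatever its starting value.

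## 4 Examples

Define
$$K(\xi_0,\xi)=\operatorname{tr}\{\Sigma(\xi_0)\Sigma(\xi)^{-1}\}+\log\det\Sigma(\xi).\tag{6}$$
Up to a constant, a subject contributes $K(\xi_0,\xi)+d^T\Sigma(\xi)^{-1}d$ to $-2L$, where $d=\mu-\mu_0$. The function $K(\xi_0,\cdot)$ has its unique minimum at $\xi_0$ and has compact sublevel sets. Hence, if it decreases anywhere along a ray from $\xi_0$, it has a second local minimum on that ray.

**Moving average decomposition.** Let $m=3$ and $\Sigma_0=I$, and fit $\eta_{21}=\eta_{32}=\gamma$ and $\eta_{31}=5\gamma$ with $\zeta=0$. Then
$$K=3+2\gamma^2+(\gamma^2-5\gamma)^2,\qquad dK/d\gamma=2\gamma(\gamma-3)(2\gamma-9).$$
The measurements are independent, yet $L$ has a local maximum at $\gamma=9/2$.

**Scales placed outside a dependence matrix.** Let $\Sigma_0$ equal $I$ except for a correlation $\rho$ between the first two measurements. Fit $e^{tv}\Sigma_0e^{tv}$, where $v_1=2$, $v_2=1$ and the other entries of $v$ are arbitrary. Up to a constant, (6) equals
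$$\frac{\rho^2}{1-\rho^2}(e^{-t}-e^{-2t})^2+\sum_l(e^{-2tv_l}+2tv_l).\tag{7}$$
The squared difference is $16/256$ at $t=\log2$ and $9/256$ at $t=\log4$. So (7) is larger at $\log2$ than at $\log4$ when $\rho$ is close to one.

**Matrix logarithm.** Here $\eta$ and $2\zeta$ are the off-diagonal and diagonal entries of $\log\Sigma$. Let
$$\log\Sigma_x=\begin{pmatrix}x&1\\1&-x\end{pmatrix},\qquad r_x=\sqrt{1+x^2},$$
with true value $x=x_0$. The determinant of $\Sigma_x$ is constant, and
$$K/2=\cosh(r_{x_0}-r_x)+\sinh r_{x_0}\sinh r_x\,(1-\cos\psi),$$
where $\psi$ is the angle between $(x_0,1)$ and $(x,1)$. As $x_0\to\infty$, this is of order $e^{3x_0/2}/x_0^2$ at $x=x_0/2$, and is $O(e^{x_0})$ at $x=0$. So $K$ decreases somewhere along a ray in the $\zeta$ block. Appending independent measurements extends the example to every $m\ge2$.

## 5 Discussion

Among analytic unit-free decompositions, absence of spurious maxima forces an ordering of the measurements, innovation standard deviations as the scales, and autoregressive coefficients as the dependence parameters. This gives a mathematical basis for the preference expressed in [10] for the autoregressive model over the moving average model.

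The results concern correctly specified models. Theorem 2 shows that bad designs exist, but it does not say how often they arise in practice or which starting values lead to a spurious maximum. Apart from the matrix logarithm, it says nothing about decompositions that are not unit-free. We do not claim that the growth condition in Theorem 3 is optimal.

The requirement that $\eta$ be dimensionless cannot be dropped when $m=2$. Let $\zeta$ contain the log marginal standard deviations and let $\eta=(\Sigma^{-1})_{12}$. When the mean is correct, the quantity $G_\zeta$ defined in Appendix A is a positive multiple of
$$(1-\rho^2)\sum_{j=1}^2(w_j-1)\log w_j+\rho^2(w_1-w_2)\log(w_1/w_2).$$
Here $w_j$ is the ratio of the true to the fitted variance and $\rho$ is the fitted correlation. The variances are therefore correct at any stationary point of $L$. Then $G_\eta$ is positive unless the correlation is correct too, so this decomposition has no spurious maxima.

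## Appendix A: The Expected Log-Likelihood

A *trap* consists of finitely many parameters $\xi_g$, weights $\pi_g>0$, matrices $V_g$ with $k\in\{1,2\}$ columns, and a compact box $\mathcal B\subset(0,\infty)^k$, such that
$$f(b)=\sum_g\pi_gK(\xi_g,\xi_g+V_gb)\quad\text{satisfies}\quad\min_{\mathcal B}f<\min_{\partial\mathcal B}f.$$
When $k=1$, the columns all lie in the $\zeta$ block. When $k=2$, the first column of each $V_g$ lies in the $\eta$ block and the second in the $\zeta$ block. As noted in Sect. 4, a decrease of $K(\xi_0,\cdot)$ along a ray from $\xi_0$ in the $\zeta$ block gives a trap with $k=1$.

**Lemma 1** *If a decomposition has a trap, then $L$ has a spurious maximum for some design of full rank, and the conclusions of Theorem 2 hold.*

*Proof* The defining inequality is strict, so we may take the $\pi_g$ rational and then integer. Form one stratum for each $g$, with its own unrestricted mean vector and its own covariance parameter $\alpha_g$. The stratum contains $N\pi_g$ control subjects with $\xi=\alpha_g$ and $\pi_g$ treated subjects with $\xi=\alpha_g+V_gb$. The true values are zero means, $\alpha_g=\xi_g$ and $b=0$.

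This is a model of the form (1). Since $f$ depends on each coordinate of $b$, no column of $V_g$ vanishes for all $g$. The design therefore has full rank.

Collect the means and the $\alpha_g$ in a vector $\alpha$, with true value $\alpha^0$. Up to a constant,
$$-2L=Nf_0(\alpha)+f_1(\alpha,b),$$
where both functions are continuous, $f_0\ge0$ vanishes only at $\alpha^0$, and $f_1(\alpha^0,\cdot)=f$. Choose a closed ball $\mathcal A$ about $\alpha^0$ so small that $f_1>\min_{\mathcal B}f$ on $\mathcal A\times\partial\mathcal B$. Then choose $N$ so large that $Nf_0+f_1>\min_{\mathcal B}f$ on $\partial\mathcal A\times\mathcal B$. The maximum of $L$ on $\mathcal C=\mathcal A\times\mathcal B$ now strictly exceeds its maximum on $\partial\mathcal C$. This gives a spurious maximum.

Under replication, $\ell/n$ converges in probability to a positive multiple of $L$, uniformly on compact sets. Each penalty is at most $(a+1)\tau_j^2/2\to0$. So $Q$ satisfies the same strict inequality with probability tending to one.

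The same argument gives a local maximizer of $Q$ in a small ball about $\theta_0$ that is disjoint from $\mathcal C$. For $r$ copies of the model with disjoint subjects and coefficients, $Q$ is a sum of $r$ functions of separate variables, each with two local maximizers. □

For one subject, let $J=\{K(\xi_0,\xi)+d^T\Sigma^{-1}d\}/2$, and define
$$G_\mu=d^T\partial_\mu J,\qquad G_\eta=(\eta-\eta_0)^T\partial_\eta J,\qquad G_\zeta=(\zeta-\zeta_0)^T\partial_\zeta J.$$

**Lemma 2** *Under (3), let $h=\zeta-\zeta_0$ and $D_j=\{(T-T_0)\Sigma_0(T-T_0)^T\}_{jj}$. Then*
$$\begin{aligned}
G_\mu&=d^T\Sigma^{-1}d,\\
G_\eta&=\sum_je^{-2\zeta_j}\big[D_j+(Td)_j\{(T-T_0)d\}_j\big],\\
G_\zeta&=\sum_jh_j\big[1-e^{-2h_j}-e^{-2\zeta_j}\{D_j+(Td)_j^2\}\big].
\end{aligned}$$
*If $m$ and the true and fitted values of $(\mu,\eta,\zeta)$ are bounded, there are constants $c>0$ and $W\ge1$ such that*
$$W^2G_\mu+WG_\eta+G_\zeta\ge c\,(\|d\|^2+\|\eta-\eta_0\|^2+\|h\|^2).\tag{8}$$

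*Proof* Each true innovation is uncorrelated with the earlier measurements. Hence
$$J=\sum_j\Big[\zeta_j+\tfrac12e^{-2\zeta_j}\{e^{2\zeta_{0j}}+D_j+(Td)_j^2\}\Big],$$
and differentiation gives the identities. On a bounded set they imply
$$G_\mu\ge c\|d\|^2,\qquad G_\eta\ge c\|\eta-\eta_0\|^2-C\|d\|^2,$$
$$G_\zeta\ge c\|h\|^2-C(\|\eta-\eta_0\|^2+\|d\|^2).$$
Taking $W$ large gives (8). □

**Lemma 3** *Under (A1) and (A2), all entries of $\nabla(R-ER)$ and $\nabla^2(R-ER)$ are $O_p(\varepsilon_n)$, uniformly over the entries and over $\Theta_n$.*

*Proof* Each entry is a sum of boundedly many processes of the form $n^{-1}\sum_if_i(U_i\theta)(\chi_i-E\chi_i)$. Here $\chi_i$ is a monomial of degree at most two in $\mathbf y_i$, and the $f_i$ are uniformly bounded and Lipschitz on the relevant cube. There are $O(s^2)$ such processes. By symmetrization, we may replace $\chi_i-E\chi_i$ by $\epsilon_i\chi_i$, with independent random signs $\epsilon_i$.

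Condition on the data and put $V^2=\sum_i(1+\|\mathbf y_i\|^4)$. The vector contraction inequality [12] states that, for $l_i$-Lipschitz functions $g_i$ and independent signs $\epsilon_{ik}$,
$$E\sup_\theta\sum_i\epsilon_ig_i(U_i\theta)\le\sqrt2\,E\sup_\theta\sum_{i,k}\epsilon_{ik}\,l_i\,(U_i\theta)_k.$$
Centre each process at $\theta_0$ and use $\|\theta\|_1\le3B_n$. The supremum of its absolute value then has conditional mean at most $CB_nV\sqrt{\log s}/n$. By the bounded differences inequality, this supremum is sub-Gaussian about its mean with scale $CV/n$. The maximum over all the processes therefore has conditional mean of the same order. Finally, $EV=O(\sqrt n)$. □

## Appendix B: Proofs of Theorems

**Proof of Theorem 1** Suppose that (i) holds. Reordering, linear recoding and shifting do not affect $G_\mu$, $G_\eta$ and $G_\zeta$, so Lemma 2 applies. At a stationary point of $L$, each of these quantities sums to zero over the subjects. The first sum gives $d=0$ for every subject. The second then gives $T=T_0$, and the third gives $h=0$. Full rank implies $\theta=\theta_0$, which proves (ii). Clearly (ii) implies (iii).

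By Lemma 1, it remains to prove that *a unit-free decomposition without a trap is of modified Cholesky type*. We write $u_1,\dots,u_m$ for the unit vectors of $\mathbb R^m$ and $\mathbf 1$ for their sum.

*Step 1: Coordinates and an orientation of the pairs.* By (2), $\Lambda\mapsto A_\Lambda$ is a continuous representation. The matrix $\Sigma(0,0)$ is fixed by all sign changes, so it is diagonal. After a shift of $\zeta$, we have $\Sigma(0,\zeta)=e^{2\zeta}$.

The differential of $\Sigma$ at the origin commutes with sign changes and maps the $\zeta$ space onto the diagonal matrices. It therefore maps the $\eta$ space onto the symmetric matrices with zero diagonal. After a linear recoding, $\eta$ has one coordinate $\eta_e$ for each pair $e=\{j,k\}$, and
$$\Sigma(\eta,0)_{jk}=\eta_e+O(\|\eta\|^2),\qquad\Sigma(\eta,0)_{jj}=1+O(\|\eta\|^2).$$
A sign matrix $\Lambda$ multiplies $\eta_e$ by $\Lambda_{jj}\Lambda_{kk}$. These characters are distinct for distinct pairs, and the maps $A_\Lambda$ commute. Hence $A_{e^v}$ multiplies $\eta_e$ by $\exp(\nu_e^Tv)$, for some $\nu_e\in\mathbb R^m$ with $\nu_e^T\mathbf 1=0$.

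Consider $e=\{1,2\}$. The matrix $\Sigma_0$ in (7) is fixed by a sign change of any other measurement, so its only nonzero dependence coordinate is $\eta_e$. Suppose that $\nu_e=0$, or that $\nu_e$ has a nonzero entry outside $e$. Then we can choose $v$ with $v_1=2$, $v_2=1$ and $\nu_e^Tv=0$. The matrices $e^{tv}\Sigma_0e^{tv}$ form a ray in the $\zeta$ block, and (7) gives a trap.

The same argument applies to every pair. We can therefore label the members of each pair $e$ as its *head* $j$ and its *tail* $k$ so that
$$\nu_e=\kappa_e(u_j-u_k),\qquad\kappa_e>0.\tag{9}$$

*Step 2: A separating inequality.* For any $\xi_0=(\eta_0,\zeta_0)$ and $\xi=(\eta,\zeta)$, put
$$F(t_1,t_2)=K\big(\xi_0,\ (\eta_0+t_1(\eta-\eta_0),\ \zeta_0+t_2(\zeta-\zeta_0))\big).$$
All derivatives of $F$ are taken at $(1,1)$ and are denoted by subscripts. A positive combination of such functions with zero gradient and positive definite Hessian would give a trap. So the convex cone generated by the pairs $(\nabla F,\nabla^2F)$ is disjoint from $\{0\}\times\{\text{positive definite matrices}\}$.

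By the separation theorem, there are $a_1,a_2$ and a positive semidefinite matrix $P$, not all zero, such that
$$a_1F_1+a_2F_2\ge\operatorname{tr}(P\nabla^2F)\quad\text{for all }\xi_0,\xi.$$
Take $\eta_0=\eta$ and $\zeta_0=\zeta+t\mathbf 1$. Then $F_2=2mt(e^{2t}-1)$ and $F_{22}=4mt^2e^{2t}$, and the other derivatives vanish. Letting $t\to\infty$ gives $P_{22}=0$, and hence $P_{12}=0$ and $a_2\ge0$. With $a_3=P_{11}\ge0$, we obtain
$$a_1F_1+a_2F_2\ge a_3F_{11}\quad\text{for all }\xi_0,\xi.\tag{10}$$
When $\zeta_0=\zeta$ and $\eta_0\to\eta$, the quantities $F_1$ and $F_{11}$ are positive and their ratio tends to one. Thus $a_1\ge a_3$.

If $a_1=0$, then $a_3=0$ and $a_2>0$, so $F_2\ge0$ always. For arbitrary $\eta_0,\eta$ and $\zeta_0=\zeta+t\mathbf 1$, this reads
$$2t\big[e^{2t}\operatorname{tr}\{\Sigma(\eta_0,\zeta)\Sigma(\eta,\zeta)^{-1}\}-m\big]\ge0\quad\text{for all }t.$$
The trace must equal $m$, and so must the trace with $\eta_0$ and $\eta$ exchanged. Since $x+1/x>2$ for positive $x\ne1$, the two covariance matrices are equal. This contradicts injectivity, so $a_1>0$.

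*Step 3: The coefficient $a_2$ vanishes.* Fix a pair $e$, write $\nu=\nu_e$, and set all other dependence coordinates to zero. Let $\xi$ have $\eta_e=x$ and $\zeta=0$, and let $\xi_0$ have $\eta_e=x_0$ and scales $\zeta_0$. Write
$$\Omega(x)=\Sigma(\xi)^{-1},\qquad g(x)=-\log\det\Omega(x),\qquad Y(x)=\operatorname{tr}\{\Sigma_0\Omega(x)\}+g(x).$$
The function $g$ is even, and $g(0)=0$. At general $\zeta$, the fitted precision matrix is $e^{-\zeta}\Omega(xe^{-\nu^T\zeta})e^{-\zeta}$ by (2). Therefore
$$\begin{gathered}
F_1=(x-x_0)Y'(x),\qquad F_{11}=(x-x_0)^2Y''(x),\\
F_2=(\nu^T\zeta_0)\,xY'(x)+2\sum_l\zeta_{0l}\big[\{\Omega(x)\Sigma_0\}_{ll}-1\big].
\end{gathered}\tag{11}$$
Since $\nu\ne0$ and $\nu^T\mathbf 1=0$, the form $\nu^Tv$ takes every real value on vectors $v$ with negative entries.

Choose such a $v$ with $\nu^Tv>0$. Put $\zeta_0=tv$ and $x_0=\pm\exp(t\nu^Tv)$, and let $t\to\infty$ with $x$ fixed. Then $\Sigma_0=e^{tv}\Omega(\pm1)^{-1}e^{tv}\to0$, and (10) becomes
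$$a_1(x-x_0)\{g'(x)+o(1)\}+O(t)\ge a_3(x-x_0)^2\{g''(x)+o(1)\}.$$
If $a_3>0$, this gives $g''(x)\le0$. If $a_3=0$, the two signs of $x_0$ give $g'(x)=0$. In both cases $g$ is even and concave, so $\det\Omega(x)\ge1$. Positive definite matrices with determinant at least one and bounded trace form a compact set. As the decomposition is a homeomorphism, it follows that $\operatorname{tr}\Omega(x)\to\infty$ when $x\to\infty$.

Now suppose that $a_2>0$. Take $x_0=0$ and a fixed $\zeta_0$ with negative entries such that $a_2\nu^T\zeta_0=-(a_1+a_3)$. Then $\Sigma_0=e^{2\zeta_0}$, and (10) and (11) give
$$a_3\{x^2Y''(x)+xY'(x)\}\le2a_2\sum_l\zeta_{0l}\{e^{2\zeta_{0l}}\Omega_{ll}(x)-1\}\longrightarrow-\infty.$$
This is impossible if $a_3=0$. If $a_3>0$, the second derivative of $Y$ with respect to $\log x$ tends to $-\infty$. Then $Y\to-\infty$, contradicting $Y\ge K(\xi_0,\xi_0)$. Hence $a_2=0$.

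Inequality (10) now reads $a_1F_1\ge a_3F_{11}$, and its right side is $O(\|\eta-\eta_0\|^2)$. Letting $\eta_0$ approach $\eta$ from opposite directions yields
$$\partial_\eta K\big((\eta_0,\zeta_0),(\eta,\zeta)\big)\Big|_{\eta_0=\eta}=0\quad\text{for all }\eta,\zeta,\zeta_0.\tag{12}$$
In other words, the score for the dependence parameters remains unbiased when the scales are wrong.

*Step 4: A local expansion.* Near $I$, a covariance matrix can be written as
$$\Sigma^{-1}=T^Te^{-2\omega}T,\qquad T=I-\Phi,$$
where $\Phi$ has an entry $\Phi_e$ in position (head, tail) for each pair $e$ and zeros elsewhere. By the inverse function theorem, $(\Phi,\omega)$ are analytic local coordinates. We do not yet know that $T$ is triangular in any ordering.

For a multi-index $\alpha$ on the pairs, put $\nu(\alpha)=\sum_e\alpha_e\nu_e$. By (2), for each $\zeta$ and all small $\eta$, the matrix $\Sigma(\eta,\zeta)$ has the representation above with
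$$\begin{aligned}
\Phi_e(\eta,\zeta)&=\sum_\alpha c_{e,\alpha}\,\eta^\alpha\exp[\{u_j-u_k-\nu(\alpha)\}^T\zeta],\\
\omega_l(\eta,\zeta)&=\zeta_l+\sum_\alpha w_{l,\alpha}\,\eta^\alpha\exp\{-\nu(\alpha)^T\zeta\}.
\end{aligned}\tag{13}$$
Here and below, $j$ and $k$ are the head and tail of $e$. By Step 1, $\Phi_e(\eta,0)=\eta_e+O(\|\eta\|^2)$ and $\omega(\eta,0)=O(\|\eta\|^2)$. Thus the following statement holds for $r=1$:
$$(\mathrm H_r)\qquad\Phi(\eta,\zeta)-\Phi(\eta,0)=O(\|\eta\|^r)\ \text{ for each }\zeta,\qquad\omega(\eta,0)=O(\|\eta\|^{r+1}).$$

Let $(T,\omega)$ belong to the fitted value $(\eta,0)$ and $(T_0,\omega_0)$ to the true value $(\eta,\zeta)$. With $N=TT_0^{-1}$,
$$K=\sum_{l,l'}e^{2\omega_{0l'}-2\omega_l}N_{ll'}^2+2\sum_l\omega_l-2\log\det T.$$
Let $\partial_e$ denote differentiation in the fitted coordinate $\eta_e$ only. Under $(\mathrm H_r)$,
$$N=I+\Phi(\eta,\zeta)-\Phi(\eta,0)+O(\|\eta\|^{r+1}),\qquad\partial_eN=-u_ju_k^T+O(\|\eta\|).$$
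Substituting these in (12) and dividing by two gives
$$e^{2\zeta_k}\{\Phi_e(\eta,0)-\Phi_e(\eta,\zeta)\}+\sum_l(1-e^{2\zeta_l})\,\partial_e\omega_l(\eta,0)+C_e=O(\|\eta\|^{r+1}),\tag{14}$$
where
$$C_e=\sum_l\big\{e^{2\omega_{0l}-2\omega_l}N_{ll}(\partial_eT\,T_0^{-1})_{ll}-(\partial_eT\,T^{-1})_{ll}\big\}.$$
On expanding the inverses as geometric series, every term of $C_e$ corresponds to a directed closed walk in the orientation of Step 1. Such a walk has length at least three. Hence $C_e=O(\|\eta\|^2)$, and $C_e=0$ if the orientation has no cycle. We now compare Taylor coefficients in (14), using the linear independence of distinct exponential functions of $\zeta$.

*Step 5: The orientation is an ordering.* Take $r=1$. The coefficient of $\eta_e$ in (14) shows that
$$\exp\{(1-\kappa_e)\zeta_j+(1+\kappa_e)\zeta_k\}$$
is a linear combination of $1,e^{2\zeta_1},\dots,e^{2\zeta_m}$. As $\kappa_e>0$, we must have $\kappa_e=1$. The first term of (14) then has no linear part, so neither has $\partial_e\omega_l$ for any $e$ and $l$. This proves $(\mathrm H_2)$, and also gives
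$$C_e=(1-e^{2\zeta_j})\{\Phi(\eta,0)^2\}_{kj}+O(\|\eta\|^3).$$

Suppose that $e,e',e''$ form a directed triangle, so that $\nu_{e'}+\nu_{e''}=-\nu_e$. Let $w_l$ be the coefficient of $\eta_e\eta_{e'}\eta_{e''}$ in $\omega_l(\eta,0)$. The coefficient of $\eta_{e'}\eta_{e''}$ in (14), with $r=2$, gives
$$c\,(e^{2\zeta_k}-e^{2\zeta_j})+\sum_l(1-e^{2\zeta_l})w_l+(1-e^{2\zeta_j})=0$$
for some constant $c$. Hence $w_l=0$ for $l\notin e$. The same holds for $e'$ and $e''$, so every $w_l$ is zero. The constant term in the last display is then 1, a contradiction.

An orientation of all pairs without a directed triangle is transitive. We may therefore order the measurements so that tails precede heads. Then $C_e=0$, and $(T,\omega)$ are the modified Cholesky parameters of $\Sigma$ in this ordering. In particular, they are analytic on the whole parameter space. Also, $\nu(\alpha)\ne0$ whenever $\alpha\ne0$.

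*Step 6: The scales are the innovation standard deviations.* We show that $(\mathrm H_r)$ implies $(\mathrm H_{r+1})$. For $|\alpha|=r$, let $\bar\alpha$ be $\alpha$ with the exponent of $e$ increased by one. The coefficient of $\eta^\alpha$ in (14) gives
$$c_{e,\alpha}\big[e^{2\zeta_k}-\exp\{(2u_j-\nu(\bar\alpha))^T\zeta\}\big]+\bar\alpha_e\sum_l(1-e^{2\zeta_l})\,w_{l,\bar\alpha}=0.\tag{15}$$

Suppose that, for some $\bar\alpha$ of degree $r+1$, the $w_{l,\bar\alpha}$ are not all zero. Apply (15) to any pair $e$ occurring in $\bar\alpha$. Its second term is nonzero, so its first term is nonzero as well. The vector $2u_j-\nu(\bar\alpha)$ has coordinate sum two, so it must equal $2u_l$ for some $l\ne k$. Thus
$$\nu(\bar\alpha)=2u_j-2u_l,\qquad l\ne k.$$
Since $\nu(\bar\alpha)\ne0$, both $j$ and $l$ are determined by $\bar\alpha$. All pairs occurring in $\bar\alpha$ therefore have the same head $j$. But $\nu(\bar\alpha)$ is the sum of their vectors $u_j-u_k$, counted with multiplicity, so every tail must be $l$. This contradicts $l\ne k$.

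Hence all the $w_{l,\bar\alpha}$ of degree $r+1$ vanish, and so does the first term of (15). This proves $(\mathrm H_{r+1})$. By induction and analyticity,
$$\omega(\eta,\zeta)=\zeta,\qquad\Phi(\eta,\zeta)=\Phi(\eta,0)\quad\text{for all }\eta,\zeta.$$

*Step 7: The dependence parameters are the autoregressive coefficients.* By (13), only monomials with $\nu(\alpha)=\nu_e$ occur in $\Phi_e$. The only such monomial containing $\eta_e$ is $\eta_e$ itself. Thus $\Phi_e=\eta_e+\Psi_e(\eta)$, where $\Psi_e$ is analytic, does not involve $\eta_e$, and has no terms of degree below two.

For $\eta_0=0$, the part of $K$ that depends on $\eta$ is $\sum_ee^{2\zeta_{0k}-2\zeta_j}\Phi_e(\eta)^2$. Letting $\zeta_{0k}\to\infty$ and $\zeta_j\to-\infty$ isolates a single pair in (10). With $\psi(t)=\Phi_e(t\eta)$, we obtain
$$a_1\psi\psi'\ge a_3(\psi'^2+\psi\psi'')\quad\text{at }t=1.$$
Here $\psi(1)=\eta_e+\Psi_e$ and $\psi'(1)=\eta_e+\eta^T\nabla\Psi_e$. Regard these as functions of $\eta_e$, with the other coordinates fixed. If $a_3>0$, the second vanishes wherever the first does. If $a_3=0$, their product is nonnegative, so again they have the same zero.

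Therefore $\eta^T\nabla\Psi_e=\Psi_e$. Comparing homogeneous terms gives $\Psi_e=0$. Hence $\Phi_e=\eta_e$, and the decomposition is (3). □

**Proof of Theorem 2** The preceding proof shows that a unit-free decomposition that is not of modified Cholesky type has a trap. The last example in Sect. 4 gives a trap for the matrix logarithm. The result follows from Lemma 1. □

**Proof of Theorem 3** All statements below hold with probability tending to one, and all bounds are uniform over the stationary points.

*Step 1: The penalty.* Let $\theta^*$ have support $S$, with $\min_{j\in S}|\theta_j^*|/\tau_j\to\infty$ in probability. Let $\Delta=\theta-\theta^*$, let $z$ be as in (5), and let $0<\epsilon=O_p(\varepsilon_n)$. For bounded weights $W_j\ge1$, we claim that
$$2\epsilon\|\Delta_{S^c}\|_1-\sum_jW_jz_j\Delta_j\le o_p(1)\|\Delta\|^2.\tag{16}$$
For $j\in S$, we have $z_j=0$ unless $|\theta_j|<a\tau_j$. In that case $|\Delta_j|/\tau_j\to\infty$, so $|z_j\Delta_j|=o_p(1)\Delta_j^2$. For $j\notin S$ with $|\Delta_j|\le\tau_j$, we have $z_j\Delta_j=\tau_j|\Delta_j|\ge2\epsilon|\Delta_j|$. For the remaining $j$, we have $z_j\Delta_j\ge0$ and $2\epsilon|\Delta_j|\le(2\epsilon/\tau_j)\Delta_j^2$. These bounds and (A4) give (16).

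*Step 2: Every stationary point is close to $\theta_0$.* Let $\theta$ be stationary and $\Delta=\theta-\theta_0$. Since $\Theta_n$ is a product over the three blocks, we can apply (5) with one block replaced by its true value. Add the three resulting inequalities with the weights $W^2,W,1$ from (8). Lemmas 2 and 3, condition (A3) and $\|\Delta\|_1\le6B_n$ give
$$c\|\Delta\|^2\le\epsilon\|\Delta\|_1-\sum_jW_jz_j\Delta_j,\qquad0<\epsilon=O_p(\varepsilon_n).$$
By (16),
$$(c/2)\|\Delta\|^2+\epsilon\|\Delta_{S^c}\|_1\le\epsilon\|\Delta_S\|_1\le\epsilon\sqrt{s_1}\|\Delta\|.$$
Hence $\|\Delta\|_1=O_p(s_1\varepsilon_n)=o_p(1)$. The same argument, with $z=0$, applies to stationary points of the unpenalized submodel with support $S$.

*Step 3: The oracle estimator.* Write $\|v\|_{\mathscr I}^2=v^T\bar{\mathscr I}v$. On bounded sets, the Hessian of $J$ in $(\mu,\eta,\zeta)$ is Lipschitz. At the true value, its eigenvalues are bounded away from zero and infinity. So $\|v\|_{\mathscr I}^2$ is comparable to the left side of (A3), and Lemma 3 gives
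$$|v^T\{\nabla^2R(\theta)-\bar{\mathscr I}\}w|\le C\|\theta-\theta_0\|_1\|v\|_{\mathscr I}\|w\|_{\mathscr I}+O_p(\varepsilon_n)\|v\|_1\|w\|_1\tag{17}$$
uniformly on $\Theta_n$.

By (A1) and (A2), $\Theta_n$ contains an $\ell_1$ ball of small fixed radius about $\theta_0$. By (17) and $s_1\varepsilon_n\to0$, the Hessian of the submodel is at least $\bar{\mathscr I}_{SS}/4\succeq cI$ on this ball. Since $\|\nabla_SR(\theta_0)\|=O_p(\sqrt{s_1/n})$, the minimizer $\widehat\theta$ of $R$ in the submodel on the ball satisfies
$$\|\widehat\theta-\theta_0\|_{\mathscr I}=O_p(\sqrt{s_1/n}),\qquad\|\widehat\theta-\theta_0\|_1=O_p(s_1/\sqrt n).$$
It is therefore interior, and $\nabla_SR(\widehat\theta)=0$. By Step 2, it is the maximum likelihood estimator of the submodel over all of $\Theta_n$.

Integrating (17), we obtain, uniformly for $\|v\|_{\mathscr I}\le C$ and $\|v\|_1\le C\sqrt{s_1}$,
$$v^T\nabla R(\widehat\theta)=v^T\nabla R(\theta_0)+v^T\bar{\mathscr I}(\widehat\theta-\theta_0)+O_p(s_1^{3/2}\varepsilon_n/\sqrt n).\tag{18}$$
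The remainder is $o_p(n^{-1/2})$ by (A4).

Now let $u_j$ denote the unit vectors of $\mathbb R^s$, and pad vectors indexed by $S$ with zeros. Take $v=\bar{\mathscr I}_{SS}^{-1}u_j$ for $j\in S$, and $v=u_j-\bar{\mathscr I}_{SS}^{-1}\bar{\mathscr I}_{Sj}$ for $j\notin S$. These $s$ vectors satisfy the required norm bounds. For each of them, $v^T\nabla R(\theta_0)$ is an average of independent centred variables with sub-exponential norms at most $C\|U_iv\|$. Moreover,
$$\sum_i\|U_iv\|^2\le Cn,\qquad\max_i\|U_iv\|\le C\sqrt{s_1}.\tag{19}$$
By Bernstein's inequality, the largest of these averages is $O_p(\delta_n+\sqrt{s_1}\delta_n^2)=O_p(\delta_n)$. Then (18) gives
$$\|\widehat\theta-\theta_0\|_\infty+\|\nabla R(\widehat\theta)\|_\infty=O_p(\delta_n).$$
By (A4), $\widehat\theta$ has support $S$, satisfies $\min_{j\in S}|\widehat\theta_j|/\tau_j\to\infty$ in probability, and is a stationary point of $Q$.

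Next take $v=\bar{\mathscr I}_{SS}^{-1/2}c_n$ in (18). The variable $\sqrt n\,v^T\nabla R(\theta_0)$ has variance one, and by (19) its Lyapunov ratio is $O(\sqrt{s_1/n})$. This proves the asymptotic normality.

*Step 4: Uniqueness.* Let $\theta$ be any stationary point, and now put $\Delta=\theta-\widehat\theta$. By Steps 2 and 3, both points are within $o_p(1)$ of $\theta_0$ in the $\ell_1$ norm. Apply (5) with $\theta'=\widehat\theta$, and use (17) and (A3) along the segment between the two points. This gives
$$c\|\Delta\|^2\le O_p(\varepsilon_n)\|\Delta\|_1^2+O_p(\delta_n)\|\Delta_{S^c}\|_1-z^T\Delta.$$
Since $\|\Delta\|_1=o_p(1)$, we have $\|\Delta\|_1^2\le2s_1\|\Delta\|^2+\|\Delta_{S^c}\|_1$. Inequality (16) with $\theta^*=\widehat\theta$ now yields $\{c-o_p(1)\}\|\Delta\|^2\le0$. Hence $\theta=\widehat\theta$. □
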